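\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step #1} (#2). }
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\title{Typical Collisions in Translated-Feature PDE Solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
The best approximation of a PDE solution by $P$ translates of a kernel may exist only as a limit in which centres collide. In several variables there are many kinds of collision, and we ask which of them a typical target selects. In the plane, for an open dense set of targets of full Gaussian measure, the centres collide along smooth curves. This gives the exact cost of bounding the weights for almost every target. Under an $\ell^1$ bound, the largest clusters arrange themselves as Chebyshev nodes. In high dimension the answer changes: for an open set of targets, all $P$ centres collide at one point, and no curve describes the limit.
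\end{abstract}
\maketitle

\section{Introduction}

A solver built from $P$ translates of a kernel can lower its energy by merging centres and sending weights to infinity \cite{Z}. Fern\'andez \cite{F} showed that this behaviour is stable. On the line, there is an open set of targets whose best approximation contains a colliding pair, and a bound $R$ on the weights then costs an excess energy of order $R^{-2}$.

On the line, a collision is described by its multiplicity. In the plane, centres can also approach one another from independent directions, and the possible limits form no simple list. A solver, however, only needs the limits that are optimal for its target. This suggests a question: \emph{which collisions are optimal for more than a negligible set of targets?}

We answer this question in the plane, for every width and every sufficiently smooth kernel. We also show that the planar answer is false in high dimension.

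\subsection{Contributions}
\begin{itemize}
\item \textbf{Classifying typical planar collisions.}
Outside a closed null set of targets, every optimal collision takes place along a smooth curve (Theorem~\ref{thm:plane}). Every pattern of such collisions occurs for an open set of targets (Proposition~\ref{prop:patterns}).

\item \textbf{The growth law for almost every target.}
If the largest collision has $\nu$ centres, the excess energy is asymptotic to $CR^{-2/(\nu-1)}$. We identify $C$ and, for the $\ell^1$ norm, the limiting shape of the cluster (Theorem~\ref{thm:growth}).

\item \textbf{A different robust collision in high dimension.}
We construct an open set of targets whose optimal states are non-curvilinear collisions of all $P$ centres (Theorem~\ref{thm:high}).
\end{itemize}

\subsection{Related work}\mbox{}

\noindent\textbf{Completion and robust nonattainment.}
Completion by derivatives is classical in one variable \cite{Braess}. For translates on the line, the closure and the law for one colliding pair are Theorems~3.2 and~3.3 of \cite{F}. The closest later work is by Fern\'andez and Zuazua \cite{FZ}. For the Gaussian, they prove attainment on the closure in every dimension and describe the closure in the plane. On the line, they also determine which clusters of an exactly represented solution survive a small generic perturbation. That result does not cover distant targets or several variables, and their algorithm merges only pairs when $d\ge2$. We adapt their compactness argument to general kernels.

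\noindent\textbf{Best approximation of generic data.}
Over $\R$, best low-rank approximations can fail to exist on open sets \cite{dSL}. Over $\mathbb C$, and in finite dimension, they exist almost always \cite{QML}. Seigal and Sturmfels \cite{SS} describe which points can be selected at real rank two. The distinction studied here first appears with four centres.

\noindent\textbf{Limits of point configurations.}
Collisions are encoded by commuting matrices, or by finite algebras \cite{dBS}. Our planar proof moves one matrix within the centralizer of the other, an idea that goes back to Motzkin and Taussky \cite{MT}. The high-dimensional example uses deformations of negative weight \cite{Pinkham} and the method of small tangent spaces \cite{IE,Jel}. Codimension-one families of limits other than double points are known \cite{BCR,MM}. We need a further, real property: configurations of real points must approach the family from one side only.

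\section{Preliminaries}

\subsection{Two planar examples}
Write $K_b=K(\cdot-b)$. Three centres on the parabola $\gamma(s)=(s,s^2/2)$ give
\[
h^{-2}\bigl(K_{\gamma(h)}-2K+K_{\gamma(-h)}\bigr)=\partial_1^2K-\partial_2K+h^2v+o(h^2)
\]
for some function $v$. Opening this collision moves the state in the direction $v$, whatever the sign of $h$. Optimality of the limit therefore imposes an inequality on the residual, and a strict inequality survives perturbation.

Now let $e_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$. Four centres give
\[
\frac4{3h^2}\sum_{j=0}^2\bigl(K_{he_j}-K\bigr)=\Delta K-\frac h6\bigl(\partial_1^3-3\partial_1\partial_2^2\bigr)K+O(h^2).
\]
This collision opens in two opposite directions, so optimality imposes an equation. We shall show that every planar collision which does not follow a curve imposes one equation too many.

\subsection{Model preliminaries}
Fix integers $d,P\ge1$ and $m\ge0$, and set $H=H^m(\R^d)$. Throughout, the kernel is real-valued and satisfies
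\[
0\ne K\in H^{m+(d+3)P}(\R^d).
\]
The model and its completion are
\[
\M_P=\Bigl\{\sum_{j=1}^Pw_jK_{b_j}:w_j\in\R,\ b_j\in\R^d\Bigr\},\qquad \C_P=\overline{\M_P}^{\,H}.
\]
For a target $g\in H$, let $J(u)=\frac12\|u-g\|^2$. When $m=1$, this is, up to a constant, the Ritz energy of the equation $-\Delta u+u=f$ with solution $g$. A \emph{minimizer} is a minimizer of $J$ on $\C_P$; one always exists (Lemma~\ref{lem:compact}). For $1\le p<\infty$, the cost of a weight bound is
\[
E_p(R)=\inf\Bigl\{J\Bigl(\sum_{j=1}^Pw_jK_{b_j}\Bigr):\|w\|_p\le R,\ b_j\in\R^d\Bigr\}-\min_{\C_P}J.
\]
A set of targets is \emph{null} if it has measure zero for every nondegenerate Gaussian measure on $H$. ``Almost every'' refers to this notion.

\smallskip\noindent\textbf{Curvilinear states.}
A \emph{curvilinear block} of multiplicity $\nu$ at the site $\gamma(0)$ is a function
\begin{equation}\label{eq:block}
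\frac1{(\nu-1)!}\frac{d^{\nu-1}}{ds^{\nu-1}}\Big|_{s=0}a(s)K_{\gamma(s)},
\qquad a(0)\ne0,\quad|\gamma'(0)|=1,
\end{equation}
where $a$ is a smooth function and $\gamma$ is a smooth curve. A state is \emph{curvilinear} if it is a sum of blocks $(\nu_q,a_q,\gamma_q)$ at distinct sites. The list $(\nu_q)$ is its \emph{pattern}.

At a curvilinear minimizer $u_*$, a block with $\nu_q\ge2$ has the \emph{opening slope}
\begin{equation}\label{eq:slope}
\ell_q=\frac{a_q(0)}{2(\nu_q+1)!}\,\frac{d^{\nu_q+1}}{ds^{\nu_q+1}}\Big|_{s=0}\bigl\langle u_*-g,K_{\gamma_q(s)}\bigr\rangle .
\end{equation}
We call $u_*$ \emph{regular} if $\sum_q\nu_q=P$ and all its opening slopes are positive. Appendix~\ref{app:blocks} shows that the slopes do not depend on how the blocks are written.

\section{Main results: the collisions that a typical target selects}

\subsection{Planar centres collide along curves}

\begin{theorem}[Typical minimizers are curvilinear]\label{thm:plane}
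Let $d\le2$. The targets for which every minimizer is curvilinear and regular form an open dense subset of $H$ with null complement. For almost every target, the minimizer is unique.
\end{theorem}

No assumption is made on the distance from the target to the model. The blocks \eqref{eq:block} therefore restore attainment for almost every planar problem. Limits such as $\Delta K$ and $\partial_1\partial_2K$ belong to $\C_4$, but are almost never needed. The proof is in Appendix~\ref{app:plane}. The next result shows that no pattern can be left out.

\begin{proposition}[Every pattern persists]\label{prop:patterns}
Let $d\ge1$, and let $u_0$ be curvilinear with $\sum_q\nu_q=P$. Every neighbourhood $V$ of $u_0$ contains a nonempty open set of targets whose minimizers lie in $V$, are regular, and have the pattern of $u_0$.
\end{proposition}

For the Gaussian on the line, the persistence of higher collisions is contained in \cite[Theorem~2.5]{FZ}. For $d\ge2$, the proposition also shows that curved blocks are needed, since nonzero curvature of a block with $\nu\ge3$ is an open condition.

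\subsection{The largest collision determines the growth law}
For $\nu\ge2$, set $\alpha=2/(\nu-1)$ and
\[
\kappa_{\nu,p}=\min\Bigl(\sum_{j=1}^\nu s_j^2\Bigr)\Bigl\|\Bigl(\prod_{i\ne j}(s_j-s_i)^{-1}\Bigr)_{j=1}^\nu\Bigr\|_p^{\alpha}.
\]
The minimum is over distinct real $s_1,\dots,s_\nu$. It is attained and positive, because the expression is scale invariant and blows up when two nodes meet on the unit sphere.

\begin{theorem}[Sharp growth and cluster shape]\label{thm:growth}
Let $d\ge1$. Suppose that the minimizer is unique and regular, with $\nu=\max_q\nu_q\ge2$. Then
\begin{equation}\label{eq:law}
\lim_{R\to\infty}R^{\alpha}E_p(R)=\kappa_{\nu,p}\Bigl(\sum_{q:\,\nu_q=\nu}\bigl(\ell_q|a_q(0)|^\alpha\bigr)^{p/(p+\alpha)}\Bigr)^{1+\alpha/p}.
\end{equation}
Moreover, $\kappa_{\nu,1}=2(\nu-1)$. Consider states with $\|w\|_1\le R$ and excess energy $(1+o(1))E_1(R)$. After centring and rescaling, their centres near a site of multiplicity $\nu$ converge to
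\[
\cos\Bigl(\frac{j\pi}{\nu+1}\Bigr)\gamma_q'(0),\qquad 1\le j\le\nu.
\]
\end{theorem}

The limiting shape depends on neither the kernel nor the target. For one pair on the line and $p=2$, we have $\kappa_{2,2}=1$, and \eqref{eq:law} reduces to the law of \cite{F}. The proof is in Appendix~\ref{app:growth}. Combining the three results gives the following alternative.

\begin{corollary}[All typical exponents]
Let $d\le2$. For almost every target, either the infimum over $\M_P$ is attained, or $E_p(R)\sim CR^{-2/(\nu-1)}$ for some $C>0$ and $\nu\in\{2,\dots,P\}$. Each of these $P$ cases has positive probability under every nondegenerate Gaussian measure.
\end{corollary}

\subsection{Curves do not suffice in high dimension}

\begin{theorem}[A robust non-curvilinear collision]\label{thm:high}
There are arbitrarily large $P$ with the following property. For every $d\ge P-1$ and every kernel as above, there is a nonempty open set of targets for which:
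\begin{enumerate}
\item[(i)] Every minimizer has the form $Q(\partial)K_b$ with $\deg Q\le4$. It lies outside $\C_{P-1}$ and is not curvilinear.
\item[(ii)] $E_p(R)\asymp R^{-2/9}$ as $R\to\infty$.
\end{enumerate}
\end{theorem}

For these targets, the infimum is still unattained after all curvilinear blocks are added to the model.

\begin{remark}[The mechanism]
Shrinking a configuration by a factor $h$ is usually reversible, as in the second example above. In Appendix~\ref{app:high}, the generating coordinates instead shrink like $h^2$ and $h^3$, and the configuration is unchanged by $h\mapsto-h$. The state then depends only on $t=h^2\ge0$. The main work is to find a configuration that can be opened in no other way. Ours comes from the rank metric on $3\times3$ matrices over a finite field.
\end{remark}

\section{Discussion and perspectives}

In the plane, a typical problem uses only a small, explicit part of the completion. Near that part, \eqref{eq:blockchart} describes $\C_P$ by $3P$ coordinates that stay bounded through collisions. In high dimension, a completion that works for typical targets must contain further limits.

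Two questions remain open.
\begin{itemize}
\item \textbf{The critical dimension.} Our example requires a very large $d$. We do not know whether Theorem~\ref{thm:plane} holds for $d=3$.
\item \textbf{Algorithms and other energies.} The results concern global minimizers of quadratic energies. It would be useful to combine curved blocks with the descent method of \cite{FZ}, and to treat semilinear problems.
\end{itemize}

\appendix
\section{Proofs of the curvilinear results}

\subsection{Moments and local coordinates}
A finitely supported distribution $\mu$ of order at most $(d+3)P$ defines a state $K*\mu\in H$. The state determines $\mu$, since $\widehat\mu$ is analytic and $\widehat K\ne0$ on a set of positive measure. We may thus speak of the \emph{moments} $\mu(f)$ of the state, for polynomials $f$, and of its algebra
\[
A_\mu=\R[z_1,\dots,z_d]\big/\{f:\mu(ff')=0\text{ for all polynomials }f'\}.
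\]
The \emph{rank} is $\dim A_\mu$. It is the rank of the form $\mu(ff')$, so it is lower semicontinuous under convergence of moments. The algebra has one local factor for each site. A site carries a curvilinear block of multiplicity $\nu$ exactly when its factor is $\R[s]/(s^\nu)$; the images of the $z_i$ then give the curve.

\begin{lemma}[Compactness]\label{lem:compact}
Every state in $\C_P$ has the form $K*\mu$, with rank at most $P$. The moments are continuous on $\C_P$ at states of rank $P$. If $g_n\to g$ and $u_n\in\C_P$ minimizes the energy for $g_n$ up to $o(1)$, then a subsequence of $u_n$ converges strongly to a minimizer for $g$.
\end{lemma}

\begin{proof}
We follow \cite[Lemma~2.1]{FZ}. Let $u_n\in\M_P$ be bounded. Along a subsequence, the centres form groups with convergent relative positions, and distinct groups drift apart. Place each group in a Cartesian grid with at most $P$ values per coordinate. After recentring, the tensor Newton divided differences of $b\mapsto K_b$ on this grid converge in $H$. Their limits form a basis of the corresponding Hermite data, so they are independent. Gram entries between different groups tend to zero. Hence the coefficients of $u_n$ in these bases are bounded, and we may assume that they converge.

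Escaping groups tend weakly to zero. At most one group stays bounded, and it converges strongly, together with its moments. If it has $N$ centres, the weak limit of $u_n$ lies in $\C_N$ and has rank at most $N$. When that rank is $P$, no centre escapes.

In particular, each element of $\C_P$ is a limit of elements of $\M_P$ both in norm and in moments. A diagonal argument gives the continuity statement and shows that $\C_P$ is weakly sequentially closed. For the last statement, a weak limit $u$ of $u_n$ is a minimizer and $\|u_n-g\|\to\|u-g\|$, so the convergence is strong.
\end{proof}

A tuple $(X_1,\dots,X_d,\lambda,\eta)$ is \emph{admissible} if the $X_i$ are commuting real $P\times P$ matrices with real spectra, $\lambda$ is a row vector and $\eta$ is a column vector. It defines a state of rank at most $P$ through $\mu(f)=\lambda f(X)\eta$.

A \emph{chart} is a homeomorphism $\theta\mapsto u(\theta)$ from a set $\Theta\subset\R^N$ onto an open subset of $\C_P$, with two properties. The state $u(\theta)$ comes from an admissible tuple depending smoothly on $\theta$, and $\theta$ depends smoothly on finitely many moments. Smooth maps are understood as restrictions of smooth maps on ambient open sets.

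Every state of rank $P$ in $\C_P$ lies in a \emph{moment chart}. Choose monomials $f_1,\dots,f_P$ forming a basis of $A_\mu$. Let $\theta$ consist of the matrices of multiplication by the $z_i$, the functional $\mu$, and the vector $1$ in this basis. These are rational functions of the moments wherever $\det(\mu(f_if_j))\ne0$.

\begin{lemma}[Calculus in a chart]\label{lem:calculus}
The state depends locally Lipschitz continuously on an admissible tuple. In a chart, there are linear maps $D(\theta):\R^N\to H$, locally Lipschitz in $\theta\in\Theta$, such that locally
\begin{equation}\label{eq:taylor}
u(\theta')-u(\theta)=D(\theta)(\theta'-\theta)+O(|\theta'-\theta|^2).
\end{equation}
For each $\theta_0\in\Theta$ there is a bounded linear map $\Lambda:H\to\R^N$ such that
\begin{equation}\label{eq:inverse}
\theta'-\theta=\Lambda\bigl(u(\theta')-u(\theta)\bigr)+O(r|\theta'-\theta|)
\qquad(\theta,\theta'\in\Theta\cap B_r(\theta_0)).
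\end{equation}
In particular, $D(\theta_0)$ is injective on the span of the velocities of one-sided curves in $\Theta$ starting at $\theta_0$.
\end{lemma}

\begin{proof}
We have $\widehat u(\xi)=\widehat K(\xi)\,\lambda e^{-i\xi\cdot X}\eta$. Newton interpolation at the real eigenvalues of $\xi\cdot X$ gives $\|e^{-i\xi\cdot X}\|\le C(1+|\xi|)^{P-1}$ on bounded sets of admissible tuples. Apply Duhamel's formula twice between two admissible tuples. The second-order remainder, and the Lipschitz constants of the exponential and of its derivative, grow at most like $(1+|\xi|)^{3P-1}$. This proves the first two assertions.

An element of the range of $D(\theta_0)$ has Fourier transform $\widehat K\psi$ for a unique analytic $\psi$. Reading off moments from the Taylor coefficients of $\psi$ is a linear map on this finite-dimensional range; extend it boundedly to $H$. Its composition with $D(\theta_0)$ is the differential of the moments. Let $\Lambda$ be this extension followed by the differential of the map from moments to $\theta$. Taylor's formula gives \eqref{eq:inverse}, and $\Lambda D(\theta_0)$ fixes every velocity.
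\end{proof}

\subsection{Curvilinear blocks and their persistence}\label{app:blocks}
Let $u_0$ be curvilinear with $\sum\nu_q=P$, sites $c_q$ and unit tangents $e_q$. Riesz projections split the algebra of every nearby state into factors of dimensions $\nu_q$. The function $s=e_q\cdot(z-c_q)$ still generates the $q$th factor. Thus the nearby states of $\C_P$ are
\begin{equation}\label{eq:blockchart}
u=\sum_q[\omega_q]\bigl(a_q(s)K_{\gamma_q(s)}\bigr),\qquad\gamma_q(s)=c_q+se_q+n_q(s).
\end{equation}
Here $\omega_q$ is a monic real-rooted polynomial near $s^{\nu_q}$, and $[\omega_q]$ is the divided difference at its roots. The polynomials $a_q$ and $n_q$ have degree less than $\nu_q$, and $n_q$ takes values in $e_q^\perp$. Conversely, every such sum lies in $\C_P$, as one sees by separating the roots. The coefficients of $\omega_q,a_q,n_q$ are obtained smoothly from the moment chart by solving linear systems. Companion matrices give an admissible tuple. These coefficients therefore form a chart.

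Let $\bar s_q$ be the mean of the roots $s_{qj}$ of $\omega_q$, and let $t_q=\sum_j(s_{qj}-\bar s_q)^2$. Both are polynomials in the chart coordinates. Since the roots are real,
\begin{equation}\label{eq:spread}
\omega_q=(s-\bar s_q)^{\nu_q}-\tfrac12t_q(s-\bar s_q)^{\nu_q-2}+O(t_q^{3/2})\qquad(\nu_q\ge2).
\end{equation}
Let $\tilde u$ be the state obtained by replacing each $\omega_q$ by $(s-\bar s_q)^{\nu_q}$. The first two terms of \eqref{eq:spread} are real-rooted for $t_q\ge0$. We call this path from $\tilde u$ the $q$th \emph{opening}.

Suppose now that $u_0$ is a minimizer, and put $\phi(b)=\langle u_0-g,K_b\rangle$. Varying $a$ and $\gamma$ in \eqref{eq:block} shows that $\phi\circ\gamma$ and $(\nabla\phi)\circ\gamma$ are $O(s^\nu)$. Hence $\phi\circ\gamma=O(s^{\nu+1})$. Two curves for the same block agree to $O(s^\nu)$ after reparametrization, which changes $\phi\circ\gamma$ by $O(s^{2\nu})$. Reversing the orientation multiplies both factors in \eqref{eq:slope} by $(-1)^{\nu-1}$. So $\ell_q$ is well defined.

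Since $[s^\nu-\frac t2s^{\nu-2}]s^{\nu+1}=t/2$, the slope $\ell_q$ is the derivative of $J$ along the $q$th opening. In particular, $\ell_q\ge0$. By \eqref{eq:taylor} and \eqref{eq:spread},
\begin{equation}\label{eq:opening}
J(u)-J(\tilde u)=\sum_{q:\,\nu_q\ge2}(\ell_q+o(1))\,t_q\qquad(u\to u_0).
\end{equation}
This remains true if the target also varies and tends to $g$.

\begin{lemma}[One-sided boundaries attract minimizers]\label{lem:pin}
In a chart at $u_0=u(\theta_0)$, let $t$ be a smooth function with $t(\theta_0)=0$ and $t\ge0$ on $\Theta$. Suppose that each $\theta\in\Theta$ near $\theta_0$ admits $\tilde\theta\in\Theta$ with $t(\tilde\theta)=0$ and $|\theta-\tilde\theta|\le Ct(\theta)$.

Then there is $\rho\in H$ with the following property. Let $\varepsilon>0$ be small and $\|g-u_0+\varepsilon\rho\|<\varepsilon^2$. Every $u\in\C_P$ with $J(u)\le J(u_0)+\varepsilon^4$ equals $u(\theta)$ with $|\theta-\theta_0|=O(\varepsilon^2)$, and
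\begin{equation}\label{eq:pin}
J(u(\theta))-J(u(\tilde\theta))\ge\tfrac\varepsilon2\,t(\theta).
\end{equation}
In particular, every minimizer satisfies $t=0$.
\end{lemma}

\begin{proof}
Define $\rho$ by $\langle\rho,v\rangle=dt(\theta_0)\Lambda v$. By Lemma~\ref{lem:calculus}, the chart is bi-Lipschitz near $\theta_0$, and on $\Theta\cap B_r(\theta_0)$,
\[
\langle\rho,u(\theta')-u(\theta)\rangle=t(\theta')-t(\theta)+O(r|\theta'-\theta|).
\]
Thus $\langle\rho,u-u_0\rangle\ge-C\|u-u_0\|^2$ near $u_0$. The energy bound first gives $\|u-u_0\|=O(\varepsilon)$, so $u$ lies in the chart. It then gives
\[
\varepsilon^4\ge(\tfrac12-C\varepsilon)\|u-u_0\|^2-\varepsilon^2\|u-u_0\|,
\]
whence $\|u-u_0\|=O(\varepsilon^2)$. The same bound holds for $\tilde u=u(\tilde\theta)$. Therefore
\[
J(u)-J(\tilde u)=\langle\varepsilon\rho+O(\varepsilon^2),u-\tilde u\rangle=(\varepsilon+O(\varepsilon^2))\,t(\theta).\qedhere
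\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:patterns}]
Apply Lemma~\ref{lem:pin} in the chart \eqref{eq:blockchart}, with $t=\sum_qt_q$. Its hypothesis follows from \eqref{eq:spread}. Minimizers have all $t_q=0$, and \eqref{eq:pin} makes their slopes positive.
\end{proof}

\subsection{The planar classification}\label{app:plane}

\begin{lemma}[Reversible splitting]\label{lem:split}
Let $d=2$, and let $\mu\ne0$ be supported at the origin and not curvilinear. Let $n=\dim A_\mu$, and let the maximal ideal satisfy $\mathfrak m^{r-1}\ne0=\mathfrak m^r$. For all but finitely many $c\in\mathbb Z$, the element $x=z_1+cz_2$ has $x^{r-1}\ne0$.

For such $c$, let $X$ and $Y$ be multiplication by $x$ and $z_2$, and put $k=\dim\ker X$. Then $r<n<kr$. There is a projection $B$ commuting with $X$ such that
\[
\tr B=r,\qquad\tr(B|_{\ker X})=1,\qquad\det(\zeta-Y-hB)=\zeta^{n-r}(\zeta-h)^r\quad(h\in\R).
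\]
\end{lemma}

\begin{proof}
Any $r$ distinct values of $c$ give powers $x^{r-1}$ spanning the forms of degree $r-1$. This proves the first claim. The subalgebra $C=\R[x]$ has dimension $r$, and it is proper because $\mu$ is not curvilinear. Since $x^{r-1}\mathfrak m=0$, exactly one Jordan block of $X$ has size $r$. There is at least one smaller block, so $r<n<kr$.

The form $\mu(ff')$ is nondegenerate on $A_\mu$, so $\mu(x^{r-1})\ne0$. Hence the form is also nondegenerate on $C$. Let $B$ be the orthogonal projection onto $C$. It commutes with the self-adjoint operator $X$ and has the stated traces.

For $j\ge1$, the map $BY^j|_C$ is multiplication by $B(z_2^j)\in C$. This element has no constant term, because $\mu(x^{r-1}z_2^j)=0$. So $B(\zeta-Y)^{-1}|_C$ is triangular with diagonal $1/\zeta$. The determinant is therefore $\zeta^n(1-h/\zeta)^r$.
\end{proof}

For $d\le2$, it follows that \emph{every state of rank $n\le P$ lies in $\C_n$}; for the Gaussian this is \cite[Proposition~2.4]{FZ}. Indeed, by induction on $n$ it suffices to treat a single site. A curvilinear block is a limit of divided differences. Otherwise, for $h\ne0$, the pair $(X,Y+hB)$ gives a sum of two states of ranks at most $r$ and $n-r$, and we let $h\to0$.

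\begin{lemma}[One equation too many]\label{lem:null}
Let $S\subset\R^k$ be $\sigma$-compact, and let $u,v_0,\dots,v_k:S\to H$ be locally Lipschitz, with the $v_i$ pointwise independent. Then the set of $g$ such that $g-u(\theta)\perp v_0(\theta),\dots,v_k(\theta)$ for some $\theta\in S$ is null.
\end{lemma}

\begin{proof}
Fix a nondegenerate Gaussian measure. Its Cameron--Martin space is dense. After a countable decomposition, we may assume that $S$ is compact and that the functionals $\langle\cdot,v_i(\theta)\rangle$ are independent on a fixed $(k+1)$-dimensional Cameron--Martin subspace $W$. The set in question is then closed.

For $g_0\in H$, each $\theta$ determines exactly one point of $g_0+W$ satisfying the equations, and this point is Lipschitz in $\theta$. So the set meets every translate of $W$ in a Lebesgue-null set. Fubini's theorem and quasi-invariance under $W$ finish the proof.
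\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We show that each way of failing to be regular occurs only for a null set of targets.

\step1{Deficient rank}
A minimizer of rank less than $P$ lies in $\C_{P-1}$, so its residual is orthogonal to every translate of $K$. Apply Lemma~\ref{lem:null} to the closed set of admissible tuples, taking distinct fixed translates as the $v_i$.

\step2{A reversible direction}
Let $d=2$, and consider states of rank $P$ with a non-curvilinear site. Fix a moment chart and integers $c,n,k,r$. Consider the states for which $x=z_1+cz_2$ separates the sites and some site, moved to the origin, has these data in Lemma~\ref{lem:split}. Countably many such sets cover all the states in question.

Each set is semialgebraic, since the chart consists of all admissible tuples for which $f_i(X)\eta$ is the $i$th basis vector and $\det(\mu(f_if_j))\ne0$. Select the qualifying site with the smallest $x$, and extend $B$ by zero on the other local factors. A semialgebraic set can be partitioned into finitely many smooth manifolds on which given semialgebraic maps are smooth \cite{BCR98}. Let $S$ be one such manifold for the site and for $B$.

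Keep $X,\lambda,\eta$ fixed and replace $Y$ by $Y+hB$. For both signs of $h$, this gives an admissible tuple, hence a state in $\C_P$. Its chart coordinates form a smooth curve, whose matrices are conjugate to $(X,Y+hB)$. The velocity $v(\theta)$ of this curve is smooth on $S$.

\step3{The direction is not tangent to $S$}
Consider any smooth path of commuting pairs along which the selected eigenvalue $x_0$ of $X$ keeps algebraic multiplicity $n$ and geometric multiplicity $k$. Define
\[
\Phi=\frac1n\tr\bigl(Y|_{\ker(X-x_0)^P}\bigr)-\frac1k\tr\bigl(Y|_{\ker(X-x_0)}\bigr).
\]
The derivative of $\Phi$ depends only on the velocity of the path. Indeed, $nx_0$ is the trace of $X$ times its Riesz projection, and the first variation of a matrix of constant rank determines that of its kernel.

Along $S$, the matrix $Y$ has a single eigenvalue on $\ker(X-x_0)^P$, so $\Phi=0$. Along the splitting path, $\Phi=h(r/n-1/k)$, and $r/n>1/k$. Hence $v(\theta)\notin T_\theta S$.

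If $u(\theta)$ is a minimizer, its residual is orthogonal to $D(\theta)(T_\theta S\oplus\R v(\theta))$. This space has dimension $\dim S+1$ by Lemma~\ref{lem:calculus}. Lemma~\ref{lem:null} applies in local coordinates on $S$.

\step4{Vanishing slopes}
Cover the curvilinear states of each pattern by countably many charts \eqref{eq:blockchart}, and let $S$ be the manifold on which all $t_q$ vanish. The velocity of the $q$th opening is not tangent to $S$, since $dt_q$ equals one on it. If $\ell_q=0$, the residual is orthogonal to its image under $D(\theta)$, as well as to $D(\theta)T_\theta S$. Lemma~\ref{lem:null} applies again.

\step5{Openness and uniqueness}
Let all minimizers for $g$ be regular, let $g_n\to g$, and let $u_n$ be minimizers for $g_n$. Along a subsequence, $u_n$ converges to a minimizer for $g$. By \eqref{eq:opening}, $u_n$ eventually has the same pattern, and its slopes are positive by continuity. This proves openness. Density follows because nonempty open sets are not null.

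Finally, a Lipschitz function on $H$ is G\^ateaux differentiable outside a null set \cite{Phelps}. At a point of differentiability of $\operatorname{dist}(\cdot,\C_P)$, every minimizer equals $g-\nabla\frac12\operatorname{dist}(g,\C_P)^2$.
\end{proof}

\subsection{The growth law}\label{app:growth}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]\mbox{}
\step1{The lower bound}
By density, $E_p(R)\to0$. By Lemma~\ref{lem:compact}, almost optimal states converge to the unique minimizer $u_*$. In the chart \eqref{eq:blockchart}, they have simple roots and uniquely determined weights $(a_q(0)+o(1))/\omega_q'(s_{qj})$, where $a_q(0)$ refers to $u_*$.

Let $R_q$ be the $\ell^p$ norm of the weights in cluster $q$. If $\nu_q=\nu$, the definition of $\kappa_{\nu,p}$ gives
\[
t_q\ge(1-o(1))\,\kappa_{\nu,p}|a_q(0)|^\alpha R_q^{-\alpha}.
\]
Insert this in \eqref{eq:opening} and use $J(\tilde u)\ge J(u_*)$. By H\"older's inequality, for $C_q>0$,
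\[
\min_{\sum R_q^p\le R^p}\sum_qC_qR_q^{-\alpha}=\Bigl(\sum_qC_q^{p/(p+\alpha)}\Bigr)^{1+\alpha/p}R^{-\alpha}.
\]
This proves the lower bound in \eqref{eq:law}.

\step2{The upper bound}
Keep $a_q$, $\gamma_q$ and the root means as in $u_*$, so that $\tilde u=u_*$. Give the largest clusters a shape attaining $\kappa_{\nu,p}$, and divide the budget $(1-\varepsilon)R$ optimally among them. A cluster with $2\le\nu_q<\nu$ meets the budget $\varepsilon R/P$ with $t_q=O(R^{-2/(\nu_q-1)})=o(R^{-\alpha})$. Singletons have bounded weights. Apply \eqref{eq:opening}, and let $R\to\infty$ and then $\varepsilon\to0$.

\step3{The Chebyshev configuration}
We use the Jacobi matrix associated with the weights $1/|\omega'(s_j)|$, familiar from inverse spectral theory \cite{dBG}. Let $\omega=\prod_j(s-s_j)$, with the nodes scaled so that the numbers $\pi_j=1/|\omega'(s_j)|$ sum to one. The Jacobi matrix of $\sum\pi_j\delta_{s_j}$ has eigenvalues $s_j$, diagonal entries $d_i$, and off-diagonal entries $b_1,\dots,b_{\nu-1}>0$.

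The product $\prod b_i^2$ is the minimum of $\sum\pi_jf(s_j)^2$ over monic $f$ of degree $\nu-1$. Being monic means $\sum f(s_j)/\omega'(s_j)=1$, so this minimum is $1$ by the Cauchy--Schwarz inequality. The arithmetic--geometric mean inequality now gives
\[
\sum_js_j^2=\sum_id_i^2+2\sum_ib_i^2\ge2(\nu-1).
\]
Equality forces $d_i=0$ and $b_i=1$, so the nodes are $s_j=2\cos\frac{j\pi}{\nu+1}$. These nodes do attain equality, since $1/|\omega'(s_j)|=\frac2{\nu+1}\sin^2\frac{j\pi}{\nu+1}$ sums to one.

For asymptotically optimal states, the bound on $t_q$ in Step~1 is asymptotically sharp in each largest cluster. By compactness, the normalized roots converge to this unique minimizing shape. The curves converge in $C^1$, which gives the statement about centres.
\end{proof}

\section{The high-dimensional construction}\label{app:high}

An algebra is \emph{split} if it is isomorphic to $\R^P$. We construct a local algebra near which the closure of the split algebras is a manifold with boundary, and then apply Lemma~\ref{lem:pin}. The algebraic notation in this appendix is independent of the preceding sections.

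\subsection{An algebra from the rank metric}
Let $\F$ be a large finite field of characteristic two. Set $\Gamma=\F^{3\times3}\times\mathbb Z/2$ and $P=|\Gamma|$, and define
\[
|(M,0)|=2\rk M,\qquad|(M,1)|=9-2\rk M.
\]
This length is subadditive, and additive modulo two. On the real vector space $A$ with basis $(e_a)_{a\in\Gamma}$, consider the commutative associative products
\[
\pi_t(e_a,e_b)=t^{(|a|+|b|-|a+b|)/2}e_{a+b},\qquad t\in\R,
\]
with $0^0=1$. For $t>0$, this is a rescaling of the group algebra $\R[\Gamma]$, which is split. For $t<0$, a basis vector of odd length squares to a negative multiple of the unit.

Unless stated otherwise, $A$ carries the product $\pi_0$. It is graded by length and by $\Gamma$. Let $\lambda$ be the coefficient of $e_{(0,1)}$, the basis vector of degree $9$. The form $\lambda(ff')$ is nondegenerate, since it pairs $e_{(M,0)}$ with $e_{(M,1)}$. The algebra is generated by
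\[
x_\alpha=e_{(\alpha,0)}\quad(\rk\alpha=1),\qquad y_\gamma=e_{(\gamma,1)}\quad(\rk\gamma=3),
\]
of degrees $2$ and $3$. Write $A=\mathcal S/I$, where $\mathcal S$ is the polynomial ring in these generators. Below, $\alpha,\beta,\sigma$ have rank one and $\gamma,\delta$ are invertible. We have $x_\alpha y_\gamma\in I$ exactly when $\alpha+\gamma$ is invertible, and we then call it a \emph{null product}.

A choice is \emph{generic} if it avoids the zeros of a nonzero polynomial whose degree is bounded independently of $\F$. Matrices of rank one or two are parametrized as sums of tensors $v\otimes w$. Since $\F$ is large, boundedly many generic conditions can be met at once. For a fixed matrix $M$, the following conditions are generic:
\begin{itemize}
\item $M+\delta$ is invertible;
\item $\rk(M+\beta)=\min(\rk M+1,3)$;
\item $M+N$ is invertible, where $N$ has rank two, provided that $M\ne0$.
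\end{itemize}
For the last condition, reduce $M$ to $\operatorname{diag}(1,*,*)$ with entries in $\{0,1\}$ and test $N=\operatorname{diag}(0,c,c)$ with $c\ne0,1$. We also use the identity
\begin{equation}\label{eq:move}
v\otimes w+v'\otimes w'=(v+cv')\otimes w+v'\otimes(w'+cw),\qquad c\in\F.
\end{equation}

\subsection{First-order deformations}
First-order deformations of the commutative algebra $A$, up to isomorphism, form the space
\[
T^1=\operatorname{coker}\bigl(\operatorname{Der}(\mathcal S,A)\to\operatorname{Hom}_{\mathcal S}(I,A)\bigr);
\]
see \cite[\S\S3, 5]{Hart}. It inherits both gradings. We write $T^1_k$ for the part that raises length by $k$.

\begin{lemma}[Only one negative direction]\label{lem:T1}
We have $T^1=T^1_{-2}\oplus T^1_0\oplus T^1_1\oplus T^1_2\oplus T^1_3$. The space $T^1_{-2}$ is the line spanned by the derivative $\varphi_0$ of $\pi_t$ at $t=0$.
\end{lemma}

\begin{proof}
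On null products, $\varphi_0(x_\alpha y_\gamma)=y_{\alpha+\gamma}$. This class is nonzero, because a derivation of $\Gamma$-degree zero preserves length. Let $\varphi:I\to A$ be $\mathcal S$-linear and bihomogeneous, of degree $-k<0$. Let $Z$ be the matrix part of its $\Gamma$-degree. We first subtract derivations and a multiple of $\varphi_0$ so that $\varphi$ kills all null products. Their images have degree $5-k$, so only $k=1,2,3,5$ need attention.

\step1{Odd $k$}
Put $j=(5-k)/2\le2$. Fix $\gamma$ and put $M=\gamma+Z$. On null products, write $\varphi(x_\alpha y_\gamma)=c(\alpha)e_{(\alpha+M,0)}$, where $c(\alpha)=0$ unless $\rk(\alpha+M)=j$. For $\alpha$ with $\rk(\alpha+M)=j$ and generic $\beta$, the identity
\[
x_\beta\varphi(x_\alpha y_\gamma)=x_\alpha\varphi(x_\beta y_\gamma)
\]
gives $c(\alpha)=c(\beta)$. So $c$ is constant on these $\alpha$, and the constant vanishes unless $\rk M=j-1$. On null products, $\varphi$ therefore agrees with a derivation of the form $y_\gamma\mapsto c_\gamma e_{(\gamma+Z,0)}$.

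\step2{The case $k=2$}
Now $\varphi(x_\alpha y_\gamma)=c(\alpha,\gamma)y_{\alpha+\gamma+Z}$ if the last index is invertible, and the value is zero otherwise. The identity $y_\delta\varphi(x_\alpha y_\gamma)=y_\gamma\varphi(x_\alpha y_\delta)$, with generic $\delta$, shows that $c(\alpha,\gamma)=c(\alpha)$.

Suppose that $Z\notin\{\alpha,\beta,\alpha+\beta\}$. Take $\gamma=N+\alpha+\beta+Z$, with $N$ generic of rank two. Both $x_\alpha y_\gamma$ and $x_\beta y_\gamma$ are null, and
\begin{equation}\label{eq:constant}
\varphi(x_\alpha x_\beta y_\gamma)=c(\alpha)e_{(N,1)}=c(\beta)e_{(N,1)}.
\end{equation}
Comparing through a third index shows that $c(\alpha)$ equals one constant $c$ for all $\alpha\ne Z$. If $Z=0$, subtract $c\varphi_0$.

If $Z\ne0$, choose $\sigma$ with $\rk(\sigma+Z)\ge2$, and write $\sigma=\alpha+\beta$ with $\alpha,\beta$ nonzero multiples of $\sigma$. Then $x_\alpha x_\beta\in I$. Its image vanishes, since $e_{(\sigma+Z,0)}$ does not have degree two. So \eqref{eq:constant} gives $c=0$. When $\rk Z=1$, the remaining value $c(Z)$ is removed by a multiple of $\partial/\partial x_Z$.

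\step3{Relations of degrees four and five}
Assume now that $\varphi$ kills all null products. The spaces $I_4$ and $I_5$ are spanned by monomials in $I$ and by differences of monomials with the same nonzero image in $A$. Let $r$ be one of these, and write $\varphi(r)=ce_a$.

If $r\in I_5$, then $\varphi(x_\beta r)=\varphi(y_\delta r)=0$ for generic $\beta,\delta$. Since $|a|\le4$, one of $x_\beta e_a$ and $y_\delta e_a$ is nonzero. Hence $c=0$.

If $r\in I_4$, a generic $y_\delta$ settles the cases $|a|=0,3$ in the same way. If $e_a=x_\sigma$, take $\delta=N+\sigma$ with $N$ generic of rank two. Then $x_\sigma y_\delta\ne0$ in $A$, while $x_\alpha y_\delta$ is null for every other variable $x_\alpha$ in $r$. Thus $c=0$, unless $r=x_\sigma^2$.

In that last case, take a generic $\beta$. By \eqref{eq:move}, we can write $\sigma+\beta=\sigma'+\beta'$ with $\rk(\sigma+\sigma')=1$. Then
\[
x_\beta x_\sigma^2=x_\sigma(x_\sigma x_\beta-x_{\sigma'}x_{\beta'})+x_{\beta'}(x_\sigma x_{\sigma'}).
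\]
Both relations on the right are already killed by $\varphi$. So $cx_\beta x_\sigma=0$ in $A$, and $c=0$.

\step4{All other relations}
By nondegeneracy, $\varphi=0$ as soon as $\lambda\circ\varphi=0$. It therefore suffices to show that $\varphi$ kills all monomials of degree at least $10$. Each is divisible by a monomial of type $x^4$, $xy^2$ or $y^4$. We show that the ideal $\ker\varphi$ contains these three types.

Consider $\prod_{i=1}^4x_{v_i\otimes w_i}$. One of the vectors $v_i\in\F^3$, say $v_1$, is a combination of the others. Modulo $I_4$, a pair of factors either vanishes or can be changed by \eqref{eq:move}. Use these moves to eliminate $v_1$, leaving $v_2,v_3,v_4$ fixed. Before $v_1$ becomes zero, a pair of factors vanishes. So the monomial lies in $\mathcal SI_4$.

In $x_\alpha y_\gamma y_\delta$, either $x_\alpha y_\gamma$ is null, or it equals $x_\beta y_{\alpha+\beta+\gamma}$ modulo $I_5$ for generic $\beta$. In the second case $x_\beta y_\delta$ is null.

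Finally, a product of two $y$'s is congruent modulo $I$ to zero or to a cubic in the $x$'s. Since $\varphi(I^2)=0$, type $y^4$ reduces to the previous two types. Thus $\varphi=0$.

\step5{Positive degrees}
Let $\varphi$ have degree $k\ge4$. Then $\lambda\circ\varphi$ is supported on $I_{9-k}$, which consists of quadratic forms in the generators $z_i$. Extend it to a homogeneous functional $\psi$ on all quadratic forms. By nondegeneracy, there is a derivation $\xi$ of degree $k$ with $\lambda(\xi(z_i)z_j)=\frac12\psi(z_iz_j)$. Then $\lambda\circ(\varphi-\xi)=0$ on $I$, so $\varphi=\xi|_I$.
\end{proof}

\subsection{The split products form a half-space}
The commutative bilinear products on $A$ with unit $e_0$ form an affine space $\pi_0+\mathcal V$. It is graded by the change in length. Let $\mathcal V_-$ be the sum of the even, nonpositive degrees. Let $G$ be the group of linear automorphisms fixing $e_0$, with Lie algebra $\mathfrak g$. It acts on products by transport of structure. The dilation $\Delta_\tau e_a=\tau^{|a|}e_a$ acts by $\tau^k$ in degree $k$.

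\begin{lemma}[Filtered deformations integrate]\label{lem:filtered}
For $t_0>0$, there is a smooth family of split products in $\pi_0+\mathcal V_-$ through $\pi_{t_0}$ whose differential has image $(\mathfrak g\cdot\pi_{t_0})\cap\mathcal V_-$.
\end{lemma}

\begin{proof}
By dilation, take $t_0=1$ and work in $\R[\Gamma]$. Let $F_k$ be spanned by the $e_a$ with $|a|\le k$ and $|a|\equiv k$ modulo two. For $U\in G$ preserving parity, $U^{-1}\cdot\pi_1$ lies in $\pi_0+\mathcal V_-$ exactly when the filtration $(UF_k)$ is multiplicative.

\step1{An explicit family}
Let $f_1\in F_2$ and $f_2\in F_6$ be close to the unit. Replace $F_k$ by $f_1^{-k/2}F_k$ for even $k$, and by $f_2f_1^{-k/2}F_k$ for odd $k$. These spaces are nested within each parity, since $f_1F_k\subset F_{k+2}$. They are multiplicative, since $F_6$ is the whole even part. Choose maps $U$ onto these flags smoothly, and compose them with the stabilizer of $(F_k)$. This is our family.

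It remains to compare tangent vectors. By the $\Gamma$-grading, it suffices to consider $\xi e_a=f(a)e_{a+Z}$, with $Z$ even and $f(0)=0$. The condition $\xi\cdot\pi_1\in\mathcal V_-$ reads
\begin{equation}\label{eq:additive}
f(a+b)=f(a)+f(b)\qquad\text{whenever }|a+b+Z|>|a|+|b|.
\end{equation}
Call $a$ \emph{active} if $|a+Z|>|a|$. Only active values move the flags, and all three arguments in \eqref{eq:additive} are active. We may assume that $Z\ne0$, and we identify even elements with matrices. Variations of $f_2$ give the indicator of the odd elements. Variations of $f_1$ give $f(a)=|a|$ when $\rk Z=1$. We show that, on active elements, these span all solutions.

\step2{Even elements}
Let $v\otimes w$ be active. For generic $v',w'$, equations \eqref{eq:move} and \eqref{eq:additive} give
\[
f(v\otimes w)+f(v'\otimes w')=f((v+v')\otimes w)+f(v'\otimes(w'+w)).
\]
Add the same equation with $w'+w$ in place of $w'$. This yields $f(v\otimes w)=f((v+v')\otimes w)$. So the first factor can be replaced by a generic vector, and by symmetry so can the second. Hence $f$ equals one constant $c$ on all active matrices of rank one.

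If $\rk Z\ge2$, choose $\sigma$ with $\sigma+Z$ invertible, and split $\sigma$ into two nonzero multiples of itself. Then \eqref{eq:additive} gives $c=2c$, so $c=0$. In all cases, \eqref{eq:additive} gives $f=2c$ on active matrices of rank two. After subtracting $c|a|/2$, we may assume that $f$ vanishes on active even elements.

\step3{Odd elements}
If $a=(M,1)$ is active, then $\rk(M+Z)<\rk M$. So \eqref{eq:additive} applies with $b=(M+Z,0)$ and gives $f(a)=f((Z,1))$. Thus $f$ is constant on active odd elements.
\end{proof}

\begin{proposition}[A one-sided family of local algebras]\label{prop:half}
Arbitrarily close to $\pi_0$, there is a product $\pi_*$ near which the closure of the split products is a smooth submanifold with boundary. It has a boundary coordinate $t\ge0$ that is the restriction of a smooth function, and $t(\pi_*)=0$. Products with $t=0$ are local, with $\mathfrak m^5=0$. Products with $t>0$ are split, and their primitive idempotents satisfy $|\lambda'(\epsilon_j)|\asymp t^{-9/2}$, uniformly for $\lambda'$ near $\lambda$.
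\end{proposition}

\begin{proof}\mbox{}
\step1{A graded slice}
We use the usual slice construction \cite{NR}. Choose a bigraded complement $L$ of $\mathfrak g\cdot\pi_0$ in $\mathcal V$, and a graded complement $\mathfrak g'$ of the stabilizer of $\pi_0$ in $\mathfrak g$. The map
\[
\mathfrak g'\times L\ni(\xi,l)\longmapsto e^\xi\cdot(\pi_0+l)
\]
is a local diffeomorphism. It restricts to one between the parts of even nonpositive degree.

The kernel of the linearized associator on $L$ is a copy of $T^1$. Choose a graded complement $L'$, and project the associativity equations, in a graded way, onto the image of $L'$. The implicit function theorem solves them for the $L'$ component. So every associative product near $\pi_0$ in the slice lies on an analytic graph $\pi(t,s)$ over $T^1$. By Lemma~\ref{lem:T1}, here $t\in\R$ and $s=(s_0,s_1,s_2,s_3)$ with $s_j\in T^1_j$. Its power series is equivariant, so
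\begin{equation}\label{eq:equiv}
\Delta_\tau\cdot\pi(t,s)=\pi(\tau^{-2}t,\Delta_\tau s),\qquad\Delta_\tau s=(\tau^js_j)_j,
\end{equation}
whenever both points lie in a fixed small polydisc.

The space $L$ contains all negative components of $\Gamma$-degree zero, so $\pi(t,0)=\pi_t$. The product $\pi(0,s)$ never lowers length. If it is associative, it is therefore local with $\mathfrak m^5=0$, because nonzero lengths lie between $2$ and $9$.

\step2{The fibre at a fixed scale}
Fix a small $t_0>0$. An associative product near $\pi_{t_0}$ is split, because some element still has $P$ distinct real eigenvalues. Such products form a piece of the $G$-orbit, which is transverse to the slice. The intersection contains the curve $\pi_t$, so $t$ is a submersion on it. Hence
\[
Y=\{s\text{ near }0:\pi(t_0,s)\text{ is associative}\}
\]
is an analytic manifold. It is invariant under $\Delta_{-1}$.

Project the family of Lemma~\ref{lem:filtered} to the slice, and dilate it to $t=t_0$. This gives a smooth map into $Y\cap T^1_0$. Its differential is onto $T_0Y\cap T^1_0$, because $\partial_s\pi(t_0,0)$ maps that space into $(\mathfrak g\cdot\pi_{t_0})\cap\mathcal V_-$. So $Y\cap T^1_0$ contains a manifold $Y_0$ through $0$ with this tangent space. By semicontinuity of dimension, after shrinking $Y_0$,
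\begin{equation}\label{eq:clean}
T_sY\cap T^1_0=T_sY_0\qquad(s\in Y_0).
\end{equation}

\step3{Adapted coordinates}
Choose $s^*\in Y_0$ close to $0$ at which the rank of $ds_3|_{T_sY}$ is locally maximal along $Y_0$. For $j=3,2,1,0$ in turn, select a maximal family $\zeta_j$ of components of $s_j$ whose differentials on $T_{s^*}Y$ are independent of one another and of those already selected. Then $\zeta=(\zeta_j)$ is a coordinate system on $Y$ near $s^*$. Write $s_j=\Phi_j(\zeta)$. By \eqref{eq:clean}, $Y_0$ is locally the set $\zeta_1=\zeta_2=\zeta_3=0$.

Expand $\Phi_j$ in $\zeta_1,\zeta_2,\zeta_3$, giving $\zeta_i$ weight $i$. Invariance under $\Delta_{-1}$ allows only weights congruent to $j$ modulo two. The map $\Phi_2$ has no term of weight zero, because $Y_0\subset T^1_0$. The map $\Phi_3$ has no term of weight one, because such a term would increase the rank of $ds_3$ at nearby points of $Y_0$. Thus all weights in $\Phi_j$ lie in $\{j,j+2,j+4,\dots\}$. Consequently,
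\[
\Psi(t,\zeta)=\Delta_\tau^{-1}\Phi(\Delta_\tau\zeta),\qquad\tau^2=t/t_0,
\]
extends analytically through $t=0$.

\step4{The boundary}
Set $\pi_*=\pi(0,s^*)$. Let $\pi(t,s)$ be associative and near $\pi_*$, with $t\ne0$, and put $\tau=(|t|/t_0)^{1/2}\le1$. Since $s$ has no negative weights, $\Delta_\tau s$ stays near $s^*$.

If $t<0$, then \eqref{eq:equiv} makes the product isomorphic to one near $\pi_{-t_0}$. There, multiplication by $y_\gamma$ has nonreal eigenvalues, so the product is not split. If $t>0$, then $\Delta_\tau s\in Y$, which means $s=\Psi(t,\zeta)$. Conversely, all such points with $t>0$ are split. The closure of the split products near $\pi_*$ is therefore
\[
\{e^\xi\cdot\pi(t,\Psi(t,\zeta)):t\ge0\},
\]
with coordinates $(\xi,t,\zeta)$.

For $t>0$, the primitive idempotents are $e^\xi\Delta_\tau^{-1}\epsilon_j'$, where the $\epsilon_j'$ are close to those of $\pi_{t_0}$. The latter have top coefficient $\pm t_0^{-9/2}/P$, by the character formula for $\R[\Gamma]$. The top coefficient is multiplied by $\tau^{-9}$ and dominates the others. This gives the last assertion.
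\end{proof}

\subsection{From algebras to targets}

\begin{proof}[Proof of Theorem~\ref{thm:high}]\mbox{}
\step1{The chart}
Send the first $P-1$ variables to the basis vectors $e_a$, $a\ne0$, of $(A,\pi_*)$, and send the other variables to zero. Composing with $\lambda$ defines a distribution and a state $u_0$. Its rank is $P$, since the form $\lambda(ff')$ is still nondegenerate for $\pi_*$. It lies in $\C_P$, by Proposition~\ref{prop:half} and Lemma~\ref{lem:calculus}.

Use the moment chart with basis $1,z_1,\dots,z_{P-1}$. Its coordinates amount to a product $\pi$ on $A$, a functional $\lambda'$, and the images of the remaining variables. A nearby state lies in $\M_P$ exactly when $\pi$ is split, and its weights are then the numbers $\lambda'(\epsilon_j)$. Taking closures, we see that $\C_P$ is locally the manifold with boundary of Proposition~\ref{prop:half}, times an open set of free parameters.

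\step2{Minimizers}
Lemma~\ref{lem:pin} applies, with $\tilde\theta$ obtained by setting $t=0$. It gives an open set of targets whose minimizers lie near $u_0$ and satisfy $t=0$. Their algebras are local, of dimension $P$, with $\mathfrak m^5=0$. Such a state is a derivative of order at most four at one site, and it lies outside $\C_{P-1}$. It is not curvilinear, because $P>5$. This proves (i).

\step3{Growth}
For large $R$, almost optimal states satisfy the energy bound in Lemma~\ref{lem:pin}. Their weights have size $t^{-9/2}$, so $t\ge cR^{-2/9}$. The lower bound in (ii) follows from \eqref{eq:pin}. For the upper bound, start at a minimizer and increase $t$ to $CR^{-2/9}$, keeping the other coordinates fixed. For a suitable $C$, the weights satisfy the bound, and the energy increases by $O(t)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCR} C. Bertone, F. Cioffi and M. Roggero, Smoothable Gorenstein points via marked schemes and double-generic initial ideals, \emph{Exp. Math.} 31 (2022), 120--137.
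\bibitem{BCR98} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.
\bibitem{dBG} C. de Boor and G. H. Golub, The numerically stable reconstruction of a Jacobi matrix from spectral data, \emph{Linear Algebra Appl.} 21 (1978), 245--260.
\bibitem{dBS} C. de Boor and B. Shekhtman, On the pointwise limits of bivariate Lagrange projectors, \emph{Linear Algebra Appl.} 429 (2008), 311--325.
\bibitem{Braess} D. Braess, \emph{Nonlinear Approximation Theory}, Springer, 1986.
\bibitem{F} D. Fern\'andez, Singular parameters and missing limits in neural PDE solvers, arXiv:2610.06770.
\bibitem{FZ} D. Fern\'andez and E. Zuazua, Adaptive Gaussian approximation of elliptic problems, arXiv:2612.04331.
\bibitem{Hart} R. Hartshorne, \emph{Deformation Theory}, Springer, 2010.
\bibitem{IE} A. Iarrobino and J. Emsalem, Some zero-dimensional generic singularities; finite algebras having small tangent space, \emph{Compositio Math.} 36 (1978), 145--188.
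\bibitem{Jel} J. Jelisiejew, Elementary components of Hilbert schemes of points, \emph{J. London Math. Soc.} 100 (2019), 249--272.
\bibitem{MM} M. Micha{\l}ek and H. Moon, Spaces of sums of powers and real rank boundaries, arXiv:1612.07900.
\bibitem{MT} T. S. Motzkin and O. Taussky, Pairs of matrices with property L. II, \emph{Trans. Amer. Math. Soc.} 80 (1955), 387--401.
\bibitem{NR} A. Nijenhuis and R. W. Richardson, Cohomology and deformations in graded Lie algebras, \emph{Bull. Amer. Math. Soc.} 72 (1966), 1--29.
\bibitem{Phelps} R. R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces, \emph{Pacific J. Math.} 77 (1978), 523--531.
\bibitem{Pinkham} H. Pinkham, Deformations of algebraic varieties with $G_m$ action, \emph{Ast\'erisque} 20 (1974).
\bibitem{QML} Y. Qi, M. Micha{\l}ek and L.-H. Lim, Complex best $r$-term approximations almost always exist in finite dimensions, arXiv:1711.11269.
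\bibitem{SS} A. Seigal and B. Sturmfels, Real rank two geometry, arXiv:1609.09245.
\bibitem{dSL} V. de Silva and L.-H. Lim, Tensor rank and the ill-posedness of the best low-rank approximation problem, \emph{SIAM J. Matrix Anal. Appl.} 30 (2008), 1084--1127.
\bibitem{Z} E. Zuazua, The coercivity gap in neural PDE solvers: parameter escape and functional convergence, arXiv:2606.04018.
\end{thebibliography}
\end{document}
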